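# A SHORT PROOF OF THE FIXED-BUDGET GUARANTEE FOR AGENTIC PURE EXPLORATION WITH JUDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In agentic pure exploration, a generator proposes candidate actions and a judge chooses which one to execute. Anonymous (2026) showed that an optimistic judge with a pessimistic final recommendation fails with probability exponentially small in the budget. We give a one-page proof of that theorem, with the same algorithm, assumptions, and constants, including its dependence on the offline data. On a failed run that retains the true reward function, we color the rounds in which a good action was offered so that every color class is an eluder sequence. This bounds the failure indicator by two exponential terms, and taking expectations gives the theorem. The proof needs no auxiliary lemma and imports no concentration or maximal inequality.

## 1 INTRODUCTION

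Fixed-budget pure exploration asks a learner to recommend a nearly optimal action after a prescribed number of experiments. In the agentic model of Anonymous (2026), each experiment must be chosen from a short list supplied by a history-dependent generator. Their main result, Theorem 3.1, bounds the failure probability of a particular judge in terms of the generator's coverage and the eluder dimension that remains after the offline data.

The original proof shows how success comes about. It bounds the number of rounds with wide confidence intervals, compares the number of good lists with a binomial variable, finds a round with both a good list and a narrow interval, and carries that round's lower confidence bound to the horizon. This takes four intermediate results, together with Ville's inequality and the multiplicative Chernoff bound.

In this paper, we start from failure. If the recommendation is bad and the true function survives, then *every* executed action looks bad to some surviving function. Whenever the list was good, the executed action also looked good to some function that was plausible at the time. Each good list therefore comes with a pair of functions that disagree, and these rounds can be counted directly.

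**Contributions.**

- We prove all of Theorem 3.1 of Anonymous (2026) from a single pointwise inequality, Eq. (8). Apart from elementary algebra, the tools are the tower property and the fact that a minimum is at most an average.
- The proof dispenses with confidence widths, the width-counting lemma, and binomial domination. Section 4 itemizes what is removed and what is kept.
- The same inequality handles generators whose coverage probability varies with the history and may be zero in some rounds (Appendix B).

**Related Work.** The model, algorithm, and theorem are due to Anonymous (2026), whose proof is the only earlier one we know. We keep their case distinction according to whether the true function survives, and their two identities for the log evidence: its symmetrization and its expansion at the true function. Evaluating an exponential supermartingale at a first crossing time is the classical proof of Ville's inequality (Ville, 1939; Howard et al., 2020). Applying the exponential-moment method directly to adapted indicators is also classical (Freedman, 1973), and Kuszmaul & Qi (2021) advocate it for simplifying the analysis of algorithms.

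Splitting rounds into independent subsequences goes back to Russo & Van Roy (2013). The usual argument bounds, from above and from below, the number of disjoint subsequences on which an action is dependent (see also Jin et al., 2021; Foster & Rakhlin, 2023). A variant places each round in the first bucket that accepts it (Dann et al., 2021; Kong et al., 2021), and Anonymous (2026) use an argument of this kind. Our count belongs to the same family, but its rule comes from graph theory. It is a weighted, $k$-color form of the greedy majority coloring of acyclic digraphs in Kreutzer et al. (2017, proof of Theorem 1 and Section 4).

## 2 PRELIMINARIES

**Notations.** Let $[T]=\{1,\dots,T\}$ and $(x)_+=\max\{x,0\}$. The indicator of an event is $\mathbb I\{\cdot\}$.

There is a context set $\mathcal X$ with a target context $x_0$, an arbitrary action set $\mathcal A$, and a fixed finite class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,1]$. If $\mathcal F$ is built from independent auxiliary data, we condition on those data. We abbreviate $f(x_0,a)$ to $f(a)$.

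The learner first receives offline observations $(z_j,y_j)$, $j\in[n_0]$, where $z_j$ is a context–action pair and $y_j$ is its reward. These inputs may be chosen adaptively. Each round $t\in[T]$ then has three steps.

- The generator draws a list $A_t$ of $N$ actions, from a law that may depend on the history.
- The judge picks $W_t\in A_t$.
- The reward $y_{n_0+t}$ of the input $z_{n_0+t}=(x_0,W_t)$ is revealed.

Let $\mathcal H_t$ be the history through round $t$, including the lists, so that $\mathcal H_0$ consists of the offline data. Let $\mathcal G_j$ be all information available just before $y_j$ is revealed, including $z_j$.

**Assumption 2.1 (Realizability and noise).** *For some $f^\star\in\mathcal F$, the errors $\xi_j=y_j-f^\star(z_j)$ are conditionally centered and satisfy $\mathbb E[e^{u\xi_j-u^2/2}\mid\mathcal G_j]\le1$ for every $j$ and every real $u$.*

This is a property of the conditional law of $\xi_j$, so it also applies to $\mathcal G_j$-measurable $u$. Put $\mu^\star=\sup_{a\in\mathcal A}f^\star(a)$ and $G_r=\{a\in\mathcal A:f^\star(a)\ge\mu^\star-r\}$.

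**Assumption 2.2 (Coverage).** *For all $t\in[T]$ and $r\in[0,1]$, we have $\mathbb P(A_t\cap G_r=\varnothing\mid\mathcal H_{t-1})\le\beta(r,x_0)$, where $\beta(r,x_0)\in[0,1]$ is deterministic.*

## 3 THE JUDGE AND ITS FIXED-BUDGET GUARANTEE

### 3.1 The Algorithm

We recall Algorithm 1 of Anonymous (2026). Its parameter is a radius $\ell>0$, fixed before any reward is seen.

**Plausible functions.** For $0\le t\le T$, define the loss, disagreement, and log evidence by

$$
S_t(f)=\sum_{j\le n_0+t}(y_j-f(z_j))^2,\qquad D_t(f,g)=\sum_{j\le n_0+t}(f(z_j)-g(z_j))^2,
$$

$$
H_t(f,g)=\tfrac14\Big(S_t(f)-S_t(g)+\tfrac12D_t(f,g)\Big). \tag{1}
$$

The plausible classes are

$$
\mathcal V_t=\Big\{f\in\mathcal F:\sum_{g\in\mathcal F}e^{H_t(f,g)}\le e^{\ell}\Big\},\qquad \widetilde{\mathcal V}_t=\mathcal V_0\cap\dots\cap\mathcal V_t. \tag{2}
$$

**Selection and recommendation.** The judge executes $W_t$ and finally recommends $\widehat a_T$, where

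$$
W_t\in\operatorname*{argmax}_{a\in A_t}\ \max_{f\in\widetilde{\mathcal V}_{t-1}}f(a),\qquad
\widehat a_T\in\operatorname*{argmax}_{a\in\{W_1,\dots,W_T\}}\ \min_{f\in\widetilde{\mathcal V}_T}f(a). \tag{3}
$$

Any measurable convention may be used to break ties and to continue after the class becomes empty.

### 3.2 Main Result

**Eluder dimension.** For $Q\subseteq\mathcal F$ and $\alpha>0$, call $a_1,\dots,a_m$ an *$\alpha$-eluder sequence for $Q$* if each $i\in[m]$ has a witness pair $f,g\in Q$ with

$$
|f(a_i)-g(a_i)|>\alpha\qquad\text{and}\qquad\sum_{s<i}(f(a_s)-g(a_s))^2\le\alpha^2 .
$$

The greatest length of such a sequence is $d_Q(\alpha)$, with $d_\varnothing(\alpha)=0$. It is monotone in $Q$, and it is finite because no pair can witness two positions.

**Theorem 3.1 (Fixed-budget guarantee; Anonymous, 2026).** *Let Assumptions 2.1 and 2.2 hold. Fix an integer $T\ge1$ and $\epsilon\in(0,1)$ with $p:=1-\beta(\epsilon/2,x_0)>0$. For every fixed $\ell>0$, with $K=d_{\mathcal V_0}(\epsilon/2)\lceil32\ell/\epsilon^2\rceil$,*

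$$
\mathbb P(\widehat a_T\in G_\epsilon)\ge\left(1-|\mathcal F|e^{-\ell}-\mathbb E\exp\left\{-\frac{(pT-K)_+^2}{2pT}\right\}\right)_+, \tag{4}
$$

*where $K$ is random only through the offline data. If $d=\max\{1,d_{\mathcal F}(\epsilon/2)\}$ and $\ell=pT\epsilon^2/(128d)$, then*

$$
\mathbb P(\widehat a_T\in G_\epsilon)\ge\left(1-(|\mathcal F|+1)\exp\left\{-\frac{pT\epsilon^2}{128d}\right\}\right)_+. \tag{5}
$$

*With this radius and any $\delta\in(0,1)$, a budget of order $d\log((|\mathcal F|+1)/\delta)/(p\epsilon^2)$ gives success probability at least $1-\delta$.*

In our argument, $\lceil32\ell/\epsilon^2\rceil$ is the number of colors and $d_{\mathcal V_0}(\epsilon/2)$ bounds the size of a color class. Appendix A contains the complete proof.

## 4 COMPARISON WITH THE ORIGINAL PROOF

Result numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | This proof |
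|---|---|---|
| Relate the output to the dimension | Introduce confidence widths, find a narrow round with a good list, and propagate its lower bound to time $T$ (Theorem A.4) | Failure supplies a witness pair for every good list |
| Count rounds | Build a partition with a variable number of parts, then bound that number through dependence on each existing part (Lemma A.2) | Fix the number of colors and always take the lightest |
| Handle the adaptive generator | Run a backward induction on binomial distribution functions, then import Chernoff's bound and treat its boundary cases (Lemma A.3) | Take one conditional expectation per round |
| Handle exclusion of $f^\star$ | Apply Ville's inequality to a mixture (Proposition A.1) | Evaluate the same mixture at one stopping time |

The savings are in the first three rows. In particular, our calculation for the adaptive generator is no longer than the proof of the Chernoff bound for independent variables, so binomial domination is removed at no cost. The fourth row only makes the original step self-contained.

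Theorem A.4 of the original paper also records a sharper bound in terms of an exact binomial tail. That refinement is not part of the main theorem, and we do not reprove it.

## A PROOF OF THE MAIN RESULT

Write $\alpha=\epsilon/2$ and $k=\lceil8\ell/\alpha^2\rceil$, so that $K=k\,d_{\mathcal V_0}(\alpha)$. Let $I=\{t\in[T]:A_t\cap G_\alpha\ne\varnothing\}$ be the set of rounds with a good list.

### A.1 Coloring a Failed Run

We show that, on every sample path,

$$
\widehat a_T\notin G_\epsilon\ \text{ and }\ f^\star\in\widetilde{\mathcal V}_T\quad\Longrightarrow\quad|I|\le K. \tag{6}
$$

Assume the left side and let $t\in I$. Since $f^\star$ lies in every plausible class, the two rules in Eq. (3) give $f_t\in\widetilde{\mathcal V}_{t-1}$ and $g_t\in\widetilde{\mathcal V}_T$ with

$$
f_t(W_t)\ge\max_{a\in A_t}f^\star(a)\ge\mu^\star-\alpha,\qquad g_t(W_t)\le f^\star(\widehat a_T)<\mu^\star-2\alpha .
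$$

Thus $h_t=f_t-g_t$ satisfies $h_t(W_t)>\alpha$. Both functions belong to $\mathcal V_{t-1}$, so Eqs. (1) and (2) give

$$
\sum_{s<t}h_t(W_s)^2\le D_{t-1}(f_t,g_t)=4H_{t-1}(f_t,g_t)+4H_{t-1}(g_t,f_t)\le8\ell\le k\alpha^2. \tag{7}
$$

Color the elements of $I$ in increasing order with $k$ colors, giving $t$ a color $c$ that minimizes

$$
\sum_{s\in I:\ s<t,\ s\text{ has color }c}h_t(W_s)^2 .
$$

By Eq. (7), these $k$ sums total at most $k\alpha^2$, so the least is at most $\alpha^2$. The actions of each color therefore form an $\alpha$-eluder sequence for $\mathcal V_0$, with witnesses $f_t,g_t\in\mathcal V_0$. Hence $|I|\le k\,d_{\mathcal V_0}(\alpha)$, which proves Eq. (6).

### A.2 The Data-Dependent Guarantee

Let $\tau$ be the first $t\in\{0,\dots,T\}$ with $f^\star\notin\mathcal V_t$, or $\tau=T$ if there is none. For every $\lambda\ge0$,

$$
\boxed{\ \mathbb I\{\widehat a_T\notin G_\epsilon\}\ \le\ e^{-\ell}\sum_{g\in\mathcal F}e^{H_\tau(f^\star,g)}\ +\ e^{\lambda(K-|I|)}.\ } \tag{8}
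$$

Indeed, if $f^\star\notin\widetilde{\mathcal V}_T$, the first term exceeds one by Eq. (2). Otherwise, failure makes the second term at least one by Eq. (6). We now take expectations.

**First term.** Fix $g$ and put $u_j=\frac12(g(z_j)-f^\star(z_j))\,\mathbb I\{j\le n_0+\tau\}$. The indicator equals one for $j\le n_0$ and equals $\mathbb I\{f^\star\in\widetilde{\mathcal V}_{t-1}\}$ for $j=n_0+t$, so $u_j$ is $\mathcal G_j$-measurable. Since $\frac14(\xi^2-(\xi-2u)^2+2u^2)=u\xi-u^2/2$, Eq. (1) reads

$$
e^{H_\tau(f^\star,g)}=\prod_{j\le n_0+T}e^{u_j\xi_j-u_j^2/2}.
$$

By Assumption 2.1 and the tower property, this product has mean at most one. The first term of Eq. (8) thus has mean at most $|\mathcal F|e^{-\ell}$.

**Second term.** Choose $\lambda=(1-K/(pT))_+$, which is $\mathcal H_0$-measurable. Let $q_t=\mathbb P(t\in I\mid\mathcal H_{t-1})$. The inequalities $1-x\le e^{-x}$ and $1-e^{-\lambda}\ge\lambda-\lambda^2/2$ give

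$$
\mathbb E\big[e^{-\lambda\mathbb I\{t\in I\}}\mid\mathcal H_{t-1}\big]=1-q_t(1-e^{-\lambda})\le e^{-q_t(\lambda-\lambda^2/2)}. \tag{9}
$$

Here $q_t\ge p$ by Assumption 2.2, and $\lambda-\lambda^2/2\ge0$. The tower property yields

$$
\mathbb E\big[e^{\lambda(K-|I|)}\mid\mathcal H_0\big]\le e^{\lambda K-pT(\lambda-\lambda^2/2)}=\exp\left\{-\frac{(pT-K)_+^2}{2pT}\right\}.
$$

Averaging over the offline data and adding the two bounds proves Eq. (4).

### A.3 The Worst-Case Guarantee

Let $\ell=pT\epsilon^2/(128d)$. If $\ell\le\log2$, the right side of Eq. (5) is zero. Otherwise $32\ell/\epsilon^2\ge1$, so $k\le64\ell/\epsilon^2$ and $K\le kd\le pT/2$. The expectation in Eq. (4) is then at most $e^{-pT/8}\le e^{-\ell}$, which proves Eq. (5). Its right side is at least $1-\delta$ whenever

$$
T\ge\frac{128\,d}{p\,\epsilon^2}\log\frac{|\mathcal F|+1}{\delta}.
$$

This completes the proof of Theorem 3.1. $\square$

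## B AN ADDITIONAL GUARANTEE

Anonymous (2026) extend their theorem to deterministic coverage bounds that vary with the round. Eq. (8) shows that only the sum of the random probabilities $q_t=\mathbb P(t\in I\mid\mathcal H_{t-1})$ matters. This covers, for example, a generator that starts to offer good actions only after a random learning period.

**Corollary B.1 (History-dependent coverage).** *Under Assumption 2.1 alone, for every deterministic $\Lambda>0$,*

$$
\mathbb P\Big(\widehat a_T\notin G_\epsilon,\ \sum_{t\le T}q_t\ge\Lambda\Big)\le|\mathcal F|e^{-\ell}+\mathbb E\exp\left\{-\frac{(\Lambda-K)_+^2}{2\Lambda}\right\}.
$$

*Proof.* Neither Eq. (8) nor the bound on its first term uses Assumption 2.2, and Eq. (9) holds for every $\mathcal H_0$-measurable $\lambda\ge0$. Take $\lambda=(1-K/\Lambda)_+$ and $\gamma=\lambda-\lambda^2/2\ge0$. By Eq. (9), the variable $Z=\exp(\gamma\sum_tq_t-\lambda|I|)$ satisfies $\mathbb E[Z\mid\mathcal H_0]\le1$. On the event $\sum_tq_t\ge\Lambda$, the second term of Eq. (8) is at most

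$$
e^{\lambda K-\gamma\Lambda}Z=\exp\left\{-\frac{(\Lambda-K)_+^2}{2\Lambda}\right\}Z .
$$

Multiply Eq. (8) by the indicator of this event and take expectations. $\square$
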